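\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tril}{tril}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
{\Large\textbf{A Counterexample and a Corrected Comparison Theorem for the
Preconditioned AOR Method}}\\[0.3cm]
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip
\begin{center}\textbf{Abstract}\end{center}

Let $A=I-L-U$ be a Z-matrix whose AOR iteration converges, with
$0\le\gamma\le\omega\le1$ and $\omega\ne0$. The main theorem of Salkuyeh,
Hasani and Beik (arXiv:1106.5087) asserts that the preconditioner $I+L+U$
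gives a spectral radius no larger than that of any preconditioner obtained
from it by off-diagonal weights $\alpha_{ij}\in[0,1]$ satisfying a certain
sign condition. We show that this theorem is false, so it cannot be proved
at full strength. A symmetric $3\times3$ matrix refutes it for every
admissible pair $(\gamma,\omega)$. We then give a short proof of the same
conclusion when the sign condition is replaced by
$\alpha_{ij}\le(1-\gamma)d_i$, where $d_i$ is the $i$th diagonal entry of
the preconditioned matrix. The factor $1-\gamma$ cannot be increased. Under
the original sign condition, a comparison of certain weighted maximum norms
remains valid.

\bigskip
\noindent\textit{AMS Subject Classification:} 65F10, 65F08, 15B48.\\
\noindent\textit{Keywords:} AOR method, preconditioner, Z-matrix, weak
regular splitting, comparison theorem, counterexample.

\section{Introduction}

Let $Ax=f$ be a real linear system of order $n$ whose matrix $A=(a_{ij})$
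has unit diagonal. Write
\[
A=I-B,\qquad B=(b_{ij})=L+U,
\]
with $L$ strictly lower and $U$ strictly upper triangular. The accelerated
overrelaxation (AOR) method of Hadjidimos \cite{Had} has the iteration matrix
\[
\cL_0=(I-\gamma L)^{-1}[(1-\omega)I+(\omega-\gamma)L+\omega U].
\]
Its asymptotic convergence factor is the spectral radius $\rho(\cL_0)$.

To reduce this factor, one can multiply the system by a preconditioner
$I+C$, where
\[
c_{ii}=0,\qquad c_{ij}=-\alpha_{ij}a_{ij},\qquad
0\le\alpha_{ij}\le1\quad(i\ne j).
\]
When $B$ is nonnegative, these are exactly the matrices $C$ with
$0\le C\le B$ entrywise. We split the preconditioned matrix into its
diagonal, strictly lower and strictly upper parts, and put
\[
A_C=(I+C)A=D_C-L_C-U_C,\qquad M_C=D_C-\gamma L_C.
\]
The AOR iteration matrix of $A_C$ is then
\begin{equation}\label{eq:LC}
\cL_C=M_C^{-1}[(1-\omega)D_C+(\omega-\gamma)L_C+\omega U_C]
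=I-\omega M_C^{-1}A_C.
\end{equation}
The comparison results in this paper concern the setting
\begin{equation}\tag{H}\label{H}
B\ge0,\qquad 0\le\gamma\le\omega\le1,\qquad\omega\ne0,\qquad\rho(\cL_0)<1.
\end{equation}

Wang and Song \cite{WS} proved that $\rho(\cL_C)\le\rho(\cL_0)$ under
\eqref{H}, and Song \cite{Song} gives many further comparisons with the
unpreconditioned method. Comparisons between two preconditioners have also
been studied. For the Gauss--Seidel method with $C$ supported on the first
superdiagonal, Y.~Wang \cite{YW} showed that the convergence factor is
monotone in weights lying in $[0,\frac12]$. Wang, Zhang and Tan \cite{WZT}
considered the full preconditioner $I+L+U$, that is, $C=B$. Salkuyeh, Hasani
and Beik then stated the following as their main result. They denote
$\cL_C$ and $\cL_B$ by $\tilde{\cL}_{\gamma,\omega}$ and
$\hat{\cL}_{\gamma,\omega}$.

\begin{claim}[{\cite[Theorem 2.3]{SHB}}]
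Let $A$ be nonsingular, let \eqref{H} hold, and let $\alpha_{ij}\in[0,1]$. If
\begin{equation}\label{eq:old}
\sum_{k\ne i}(\alpha_{ik}-1)a_{ik}a_{kj}\le0
\qquad\text{whenever } j<i \text{ and } a_{ij}\ne0,
\end{equation}
then $\rho(\cL_B)\le\rho(\cL_C)$.
\end{claim}

Our aim was a simpler proof of this statement. That aim cannot be met,
because \emph{the Claim is false}: Theorem \ref{th:counter} gives a
counterexample of order three. The proof in \cite{SHB} relies on a
comparison lemma for weak regular splittings which does not hold in the
generality stated there. Failure of that kind of comparison goes back to
Elsner \cite{Els}. Our example shows that it occurs for the very splittings
used in \cite{SHB}.

Our main positive result, Theorem \ref{th:main}, keeps \eqref{H} and replaces
\eqref{eq:old} by
\begin{equation}\label{eq:new}
C\le(1-\gamma)D_CB.
\end{equation}
In terms of the weights, this says that
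\[
\alpha_{ij}\le(1-\gamma)\Bigl(1-\sum_{k\ne i}\alpha_{ik}a_{ik}a_{ki}\Bigr)
\qquad\text{whenever } i\ne j \text{ and } a_{ij}\ne0.
\]
Under this condition we obtain $\rho(\cL_{C'})\le\rho(\cL_C)$ for every
$C\le C'\le B$. The case $C'=B$ is the conclusion of the Claim, and the case
$C=0$ is the inequality of Wang and Song. The proof needs no irreducibility
and quotes no comparison theorem for splittings. For $\gamma=1$, condition
\eqref{eq:new} allows only $C=0$, so the result of \cite{YW} is not covered.
However, the factor $1-\gamma$ is best possible for every $\gamma$
(Theorem \ref{th:sharp}).

We now fix the terminology. Inequalities between matrices or vectors are
entrywise, and $x\gg y$ means that $x_i>y_i$ for all $i$. The vector of ones
is $\mathbf1$. We write $\diag(X)$ for the diagonal part of $X$ and
$\tril(X)$ for its lower triangular part, including the diagonal.

\begin{definition}
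A \emph{Z-matrix} is a real square matrix with no positive off-diagonal
entry. Thus our $A$ is a Z-matrix exactly when $B\ge0$.
\end{definition}

\begin{definition}
A splitting $A=M-N$ with $M^{-1}\ge0$ is \emph{regular} if $N\ge0$, and
\emph{weak regular} if $M^{-1}N\ge0$.
\end{definition}

\begin{definition}
For $v\gg0$, let $\|\cdot\|_v$ be the operator norm induced by the vector
norm $\max_i|x_i|/v_i$. For $X\ge0$ it equals $\max_i(Xv)_i/v_i$.
\end{definition}

Only the following textbook facts are used without proof; see
\cite[Chapters 5 and 8]{HJ}.

\begin{lemma}\label{lem:PF}
Let $X\ge0$ be a square matrix.
\begin{enumerate}
\item[(a)] There is a nonzero $x\ge0$, called a Perron vector, with
$Xx=\rho(X)x$.
\item[(b)] If $Xx\ge\lambda x$ for some nonzero $x\ge0$, then
$\rho(X)\ge\lambda$.
\item[(c)] For $v\gg0$ we have
$\rho(X)=\lim_{m\to\infty}\|X^m\|_v^{1/m}\le\|X\|_v$.
\item[(d)] If $\rho(X)<1$, then $(I-X)^{-1}=\sum_{m\ge0}X^m\ge0$.
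\end{enumerate}
\end{lemma}

Section 2 contains the counterexample, the part of the Claim that survives,
and the corrected theorem together with its sharpness. Section 3 gives two
examples that can be checked by hand, and Section 4 closes the paper.

\section{Main results}

It is convenient to work with two matrices that do not depend on $\omega$:
\[
S_C=I-M_C^{-1}A_C=M_C^{-1}[(1-\gamma)L_C+U_C],\qquad
G_C=A_C^{-1}M_C=(I-S_C)^{-1}.
\]
By \eqref{eq:LC}, $\cL_C=(1-\omega)I+\omega S_C$. The first lemma is standard
(compare \cite{SHB,Song}) and shows that all these matrices exist.

\begin{lemma}\label{lem:basic}
Let $B\ge0$, $0\le\gamma\le\omega\le1$ and $\omega\ne0$. Then
$\rho(\cL_0)<1$ if and only if $\rho(B)<1$. In that case, for every
$0\le C\le B$, the matrices $M_C^{-1}$, $S_C$, $G_C$ and $A_C^{-1}$ exist
and are nonnegative, $\rho(C)<1$, and
\begin{equation}\label{eq:radii}
\rho(\cL_C)=1-\omega+\omega\rho(S_C)<1,\qquad
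\rho(G_C)=\frac1{1-\rho(S_C)}.
\end{equation}
\end{lemma}

\begin{proof}
We have $M_0^{-1}=\sum_m(\gamma L)^m\ge0$ and $\cL_0\ge0$. Since
$A=I-B=\omega^{-1}M_0(I-\cL_0)$, each of the two conditions gives
$A^{-1}\ge0$. We deduce all the assertions from $A^{-1}\ge0$.

The vector $v=A^{-1}\mathbf1\ge0$ satisfies $v=\mathbf1+Bv$. Hence $v\gg0$
and $\rho(C)\le\|C\|_v\le\|B\|_v<1$. Next,
\begin{equation}\label{eq:AC}
A_C=I-(B-C)-CB,\qquad D_C=I-\diag(CB).
\end{equation}
So $A_C$ is a Z-matrix, and $A_Cv=(I+C)\mathbf1\gg0$ forces its diagonal to
be positive. Therefore
$M_C^{-1}=\sum_m(\gamma D_C^{-1}L_C)^mD_C^{-1}\ge D_C^{-1}$ and $S_C\ge0$.
Also $v-S_Cv=M_C^{-1}A_Cv\gg0$, so $\rho(S_C)<1$. It follows that $G_C\ge0$
and $A_C^{-1}=G_CM_C^{-1}\ge0$. Finally, \eqref{eq:radii} holds because
$\rho(S_C)$ is an eigenvalue of $S_C$.
\end{proof}

The idea of the counterexample is that $I+L$ may carry out an exact Gaussian
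elimination, which adding $U$ then spoils.

\begin{theorem}\label{th:counter}
Let $0\le\gamma\le\omega\le1$, $\omega\ne0$ and $0<s<1/\sqrt2$. Take
\begin{equation}\label{eq:star}
A=\begin{pmatrix}1&0&-s\\0&1&-s\\-s&-s&1\end{pmatrix},
\end{equation}
with $\alpha_{ij}=1$ for $j<i$ and $\alpha_{ij}=0$ for $j>i$, so that $C=L$.
Then all the hypotheses of the Claim hold, but with $\mu=s^2/(1-s^2)$,
\[
\rho(\cL_C)=1-\omega<1-\omega+\omega\mu^2\le\rho(\cL_B).
\]
\end{theorem}

\begin{proof}
Since $\rho(B)=\sqrt2\,s<1$, the matrix $A$ is nonsingular and \eqref{H}
holds by Lemma \ref{lem:basic}. Condition \eqref{eq:old} concerns only the
pairs $(3,1)$ and $(3,2)$. Both sums vanish because
$\alpha_{31}=\alpha_{32}=1$. Multiplying out,
\[
A_C=\begin{pmatrix}1&0&-s\\0&1&-s\\0&0&1-2s^2\end{pmatrix},\qquad
A_B=\begin{pmatrix}1-s^2&-s^2&0\\-s^2&1-s^2&0\\0&0&1-2s^2\end{pmatrix}.
\]
Thus $S_C$ is strictly upper triangular and $\rho(S_C)=0$, whereas
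\[
S_B=\begin{pmatrix}0&\mu&0\\(1-\gamma)\mu&\gamma\mu^2&0\\0&0&0\end{pmatrix}.
\]
As $0<\mu<1$, the vector $x=(1,\mu,0)^T$ satisfies $S_Bx\ge\mu^2x$. Hence
$\rho(S_B)\ge\mu^2$, and \eqref{eq:radii} gives the result.
\end{proof}

As $s\to1/\sqrt2$, the factor $\rho(\cL_B)$ tends to $1$, while
$\rho(\cL_C)$ stays at $1-\omega$, the least value allowed by
\eqref{eq:radii}. Order three is minimal, since for $n\le2$ the matrix
$A_B=I-B^2$ is diagonal and $S_B=0$.

The next theorem records what the argument of \cite{SHB} does prove. The
derivation of \eqref{eq:inv} below is theirs. Passing from such an inequality
to weighted norms is a known device; see \cite{FS,SSA}.

\begin{theorem}\label{th:norm}
Under the hypotheses of the Claim, $\cL_Bx\le\cL_Cx$ whenever $Ax\ge0$.
Consequently $\|\cL_B\|_v\le\|\cL_C\|_v$ for every $v\gg0$ with $Av\ge0$. If,
in addition, $\cL_B$ has a Perron vector $x$ with $Ax\ge0$, then
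$\rho(\cL_B)\le\rho(\cL_C)$.
\end{theorem}

\begin{proof}
The sum in \eqref{eq:old} is the $(i,j)$ entry of $(B-C)A=A_B-A_C$. If $j=i$
or $a_{ij}=0$, each of its terms is nonpositive. Hence
$\tril(A_B-A_C)\le0$ and $M_B\le M_C$. So
$M_B^{-1}-M_C^{-1}=M_B^{-1}(M_C-M_B)M_C^{-1}\ge0$, and
\begin{equation}\label{eq:inv}
R:=M_B^{-1}(I+B)-M_C^{-1}(I+C)\ge0.
\end{equation}
By \eqref{eq:LC}, $\cL_C-\cL_B=\omega RA$. This proves the first assertion,
and the second follows because both iteration matrices are nonnegative. For
the last, apply Lemma \ref{lem:PF}(b) to $\cL_Cx\ge\cL_Bx=\rho(\cL_B)x$.
\end{proof}

The error in \cite{SHB} comes after \eqref{eq:inv}. Lemma 1.3 of that paper
asserts that, if $A^{-1}\ge0$ and $A=M'-N'=M''-N''$ are convergent weak
regular splittings with $(M')^{-1}\ge(M'')^{-1}$, then
$\rho((M')^{-1}N')\le\rho((M'')^{-1}N'')$. Such a conclusion needs a further
hypothesis, for instance that one of the splittings is regular \cite{Els}.
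In Theorem \ref{th:counter}, the choices $M'=\omega^{-1}(I+B)^{-1}M_B$ and
$M''=\omega^{-1}(I+C)^{-1}M_C$ contradict that lemma.

The underlying difficulty is that the one-step comparison is available on
the cone
\[
K=\{x: Ax\ge0\},
\]
and the iterates may leave this cone. We shall show that \eqref{eq:new} makes
$K$ invariant under $G_C$, so that a one-step comparison can be repeated.
Comparing splittings through powers and cones is classical; see
\cite{CV,MS}. The estimate that makes it work here is the following one. It
will apply to all $x\in K$, since under \eqref{H} these satisfy $x\ge0$ and
$Bx\le x$.

\begin{lemma}\label{lem:delta}
For an $n\times n$ matrix $E$, put $\Delta(E)=E(I-L)-\tril(EA)$. If $B\ge0$,
$E\ge0$, $x\ge0$ and $Bx\le x$, then $0\le\Delta(E)x\le Ex$.
\end{lemma}

\begin{proof}
We have
\[
(\Delta(E)x)_i=\sum_k e_{ik}
\Bigl(\sum_{j\le k}a_{kj}x_j-\sum_{j\le i}a_{kj}x_j\Bigr).
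\]
The bracket equals $\sum_{k<j\le i}b_{kj}x_j$ if $k\le i$, and
$x_k-\sum_{i<j<k}b_{kj}x_j$ if $k>i$. In both cases it lies in $[0,x_k]$,
because $(Bx)_k\le x_k$.
\end{proof}

\begin{theorem}\label{th:main}
Assume \eqref{H}, and let $0\le C\le C'\le B$. If $C\le(1-\gamma)D_CB$, then
\[
\rho(\cL_{C'})\le\rho(\cL_C)<1.
\]
In particular, $\rho(\cL_B)\le\rho(\cL_C)$.
\end{theorem}

\begin{proof}
From $M_C=(1-\gamma)D_C+\gamma\tril(A+CA)$ we get
\begin{equation}\label{eq:M}
M_C=\gamma(I+C)(I-L)+(1-\gamma)D_C-\gamma\Delta(C),
\end{equation}
and the same identity holds for $C'$. Fix $x\in K$ and put $y=AG_Cx$, so
that $(I+C)y=M_Cx$.

We first show that $G_Cx\in K$. Let $z=y-\gamma(I-L)x$ and $u=(I+C)z$. By
\eqref{eq:M},
\[
u=(1-\gamma)D_Cx-\gamma\Delta(C)x.
\]
The hypothesis on $C$, together with $Bx\le x$ and $0\le D_C\le I$, gives
$Cx\le(1-\gamma)D_Cx\le(1-\gamma)x$. By Lemma \ref{lem:delta}, therefore,
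\[
(1-\gamma)Cx\le u\le(1-\gamma)x.
\]
Hence $Cu\le(1-\gamma)Cx\le u$, that is, $(I-C^2)z\ge0$. Since $\rho(C)<1$,
Lemma \ref{lem:PF}(d) yields $z\ge0$. Thus
\begin{equation}\label{eq:y}
y\ge\gamma(I-L)x\ge0,
\end{equation}
and so $G_Cx\in K$.

We next show that $G_{C'}x\le G_Cx$. Put $E=C'-C\ge0$. Then
$D_{C'}\le D_C$ by \eqref{eq:AC}, and $\Delta(C')x-\Delta(C)x=\Delta(E)x\ge0$
by Lemma \ref{lem:delta}. Now \eqref{eq:M} and \eqref{eq:y} give
\[
M_{C'}x\le M_Cx+\gamma E(I-L)x\le(I+C)y+Ey=A_{C'}G_Cx.
\]
Multiplying by $A_{C'}^{-1}\ge0$, we obtain $G_{C'}x\le G_Cx$.

Finally, let $v=A^{-1}\mathbf1\gg0$. All the vectors $G_C^mv$ lie in $K$, so
by induction on $m$,
\[
G_{C'}^{m+1}v\le G_{C'}G_C^mv\le G_C^{m+1}v.
\]
Lemma \ref{lem:PF}(c) gives $\rho(G_{C'})\le\rho(G_C)$, and the theorem
follows from \eqref{eq:radii}.
\end{proof}

\begin{corollary}\label{cor}
Assume \eqref{H}, let $0\le C\le C'\le B$, and let $\alpha_{ij}$ be the
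weights of $C$. Then $\rho(\cL_{C'})\le\rho(\cL_C)$ in each of the following
cases:
\begin{enumerate}
\item[(a)] $\alpha_{ij}\le(1-\gamma)/(2-\gamma)$ for all $i\ne j$;
\item[(b)] $a_{ij}a_{ji}=0$ and $\alpha_{ij}\le1-\gamma$ for all $i\ne j$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Put $t=(1-\gamma)/(2-\gamma)$. Since $B^2v\le v$ for
$v=A^{-1}\mathbf1\gg0$, we have $\diag(B^2)\le I$, so $D_C\ge(1-t)I$. Hence
$(1-\gamma)D_CB\ge(1-\gamma)(1-t)B=tB\ge C$.
(b) Here $D_C=I$ and $C\le(1-\gamma)B$.
\end{proof}

Case (a) includes $C=0$. For $\gamma=0$, case (b) shows that $I+L+U$ is
optimal in the whole class when $a_{ij}a_{ji}=0$ for all $i\ne j$.

Neither of the conditions \eqref{eq:old} and \eqref{eq:new} implies the
other. For the matrix \eqref{eq:star}, the choice $C=L$ satisfies only the
first, and $C=0$ only the second. The last theorem shows that the constant in
\eqref{eq:new} cannot be improved.

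\begin{theorem}\label{th:sharp}
Let $0\le\gamma\le\omega\le1$, $\omega\ne0$ and $\kappa>1-\gamma$. There are
a matrix $A$ satisfying \eqref{H} and a matrix $C$ with $0\le C\le B$ and
$C\le\kappa D_CB$ such that $\rho(\cL_C)<\rho(\cL_B)$.
\end{theorem}

\begin{proof}
If $\kappa>1$, use Theorem \ref{th:counter} with $s$ so small that
$\kappa(1-2s^2)\ge1$. Suppose then that $\kappa\le1$. For $\lambda>0$ put
\[
\theta=1-\gamma+\gamma\lambda,\qquad\psi=\kappa+(1-\kappa)/\lambda.
\]
At $\lambda=1$ the product $\theta\psi$ equals $1$ and has derivative
$\gamma+\kappa-1>0$. We may therefore fix $\lambda\in(0,1)$ with
$\theta\psi<1$, and then $m\ge2$ with $(\theta\psi)^m<\theta^2$. Set
$q=\lambda^m/\theta$. Since $\lambda\le\theta\le1$, we have $0<q<1$.

Let $n=2m$ and write $i'=2m+1-i$ for $1\le i\le m$. Let the nonzero entries
of $B$ be
\[
b_{i,i'}=1\quad(1\le i\le m),\qquad b_{i',i+1}=1\quad(1\le i<m),\qquad
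b_{m',1}=q.
\]
They form a single cycle of length $2m$, so $\rho(B)=q^{1/(2m)}<1$ and
\eqref{H} holds. Take $C=\kappa L$. Then $D_C=D_B=I$ and $C\le\kappa D_CB$.

For $1\le i\le m$ put $w_i=\lambda^{i-1}$ and $w_{i'}=0$. Using
$A_B=I-B^2$ and $\theta q=\lambda^m$, we find $\lambda w=\theta L_Bw+U_Bw$.
This is the equation $S_Bw=\lambda w$, so $\rho(S_B)\ge\lambda$.

Suppose that $r=\rho(S_C)\ge\lambda$, and let $x$ be a Perron vector of
$S_C$. Then
\[
x=\Bigl(\gamma+\frac{1-\gamma}r\Bigr)L_Cx+\frac1rU_Cx
\le\frac1\lambda(\theta L_Cx+U_Cx).
\]
The first $m$ rows give $\lambda x_i\le x_{i'}$. The remaining rows then give
\begin{align*}
\lambda x_{i'}&\le\theta[(1-\kappa)x_{i+1}+\kappa x_{(i+1)'}]
\le\theta\psi\,x_{(i+1)'}\qquad(1\le i<m),\\
\lambda x_{m'}&\le q[\theta(1-\kappa)x_1+\kappa x_{1'}]\le q\psi\,x_{1'}.
\end{align*}
Chaining these inequalities, we get
$x_{1'}\le\theta^{-2}(\theta\psi)^mx_{1'}$. Hence $x_{1'}=0$, and the same
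inequalities force $x=0$, a contradiction. Thus
$\rho(S_C)<\lambda\le\rho(S_B)$, and \eqref{eq:radii} completes the proof.
\end{proof}

\section{Numerical examples}

All the calculations in this section are exact.

\begin{example}
Take $s=\frac12$ in \eqref{eq:star}. For $C=tL$ with $0\le t\le1$, the first
two rows of $A_C$ are those of $A$, and the third is
$\frac12(t-1,\,t-1,\,2-t)$. The Gauss--Seidel factor is therefore
$(1-t)/(2-t)$, and the Jacobi factor is its square root. For $C=B$ we use the
matrix $S_B$ above with $\mu=\frac13$. The spectral radii for four
preconditioners are as follows.
\[
\begin{array}{lccccc}\hline
\text{Method}&(\gamma,\omega)&I&I+\frac12L&I+L&I+L+U\\\hline
\text{Jacobi}&(0,1)&1/\sqrt2&1/\sqrt3&0&1/3\\
\text{Gauss--Seidel}&(1,1)&1/2&1/3&0&1/9\\\hline
\end{array}
\]
In each row, the last two entries contradict the Claim.
\end{example}

\begin{example}
The failure does not depend on the zero entries of \eqref{eq:star}, or on the
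reducibility of the preconditioned matrices. Let
\[
A=\begin{pmatrix}1&-0.1&-0.5\\-0.1&1&-0.5\\-0.5&-0.5&1\end{pmatrix},
\qquad C=L,\qquad(\gamma,\omega)=(0,1).
\]
We have $\|B\|_v<1$ for $v=(5,5,6)^T$, so \eqref{H} holds. The choice $C=L$
satisfies \eqref{eq:old} for every Z-matrix, because the terms with $k<i$
vanish and those with $k>i$ are nonpositive. The iteration matrices are
\[
\cL_C=\begin{pmatrix}0&1/10&1/2\\0&0&5/9\\1/10&1/10&0\end{pmatrix},\qquad
\cL_B=\begin{pmatrix}0&25/74&5/74\\25/74&0&5/74\\1/10&1/10&0\end{pmatrix},
\]
and both are irreducible. For $w=(19,16,10)^T$ and $x=(2,2,1)^T$ we have
$\cL_Cw\le0.35\,w$ and $\cL_Bx\ge0.37\,x$. By Lemma \ref{lem:PF},
\[
\rho(\cL_C)\le0.35<0.37\le\rho(\cL_B).
\]
\end{example}

\section{Conclusion and future work}

Theorem 2.3 of \cite{SHB} fails for every admissible pair $(\gamma,\omega)$.
Its hypotheses order the weighted norms of Theorem \ref{th:norm}, but they do
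not order the spectral radii. Under \eqref{H}, the spectral comparison does
hold when $0\le C\le(1-\gamma)D_CB$, and no larger factor can replace
$1-\gamma$.

This condition is sufficient but not necessary, as the Gauss--Seidel entry
for $I+\frac12L$ in Example 1 shows. It also leaves out the
convection--diffusion experiments of \cite{SHB} with weights $\frac12$ and
$\gamma=0.7$ or $0.8$, in which $I+L+U$ performed best. It would be of
interest to find a property of those matrices that accounts for this.

\begin{thebibliography}{99}

\bibitem{CV} G. Csordas and R. S. Varga, Comparisons of regular splittings of
matrices, Numer. Math. \textbf{44} (1984) 23--35.

\bibitem{Els} L. Elsner, Comparisons of weak regular splittings and
multisplitting methods, Numer. Math. \textbf{56} (1989) 283--289.

\bibitem{FS} A. Frommer and D. B. Szyld, Weighted max norms, splittings, and
overlapping additive Schwarz iterations, Numer. Math. \textbf{83} (1999)
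259--278.

\bibitem{Had} A. Hadjidimos, Accelerated overrelaxation method, Math. Comp.
\textbf{32} (1978) 149--157.

\bibitem{HJ} R. A. Horn and C. R. Johnson, Matrix Analysis, 2nd ed.,
Cambridge University Press, 2013.

\bibitem{MS} I. Marek and D. B. Szyld, Comparison theorems for weak
splittings of bounded operators, Numer. Math. \textbf{58} (1990) 387--397.

\bibitem{SHB} D. K. Salkuyeh, M. Hasani and F. P. A. Beik, On the
preconditioned AOR iterative method for Z-matrices, arXiv:1106.5087.

\bibitem{SSA} T. I. Seidman, H. Schneider and M. Arav, Comparison theorems
using general cones for norms of iteration matrices, Linear Algebra Appl.
\textbf{399} (2005) 169--186.

\bibitem{Song} Y. Song, On preconditioned AOR method for solving linear
systems, arXiv:2002.00690.

\bibitem{WZT} G. Wang, N. Zhang and F. Tan, Preconditioned AOR iterative
method for Z-matrices, J. Appl. Math. Inform. \textbf{28} (2010) 1409--1418.

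\bibitem{WS} L. Wang and Y. Song, Preconditioned AOR iterative methods for
M-matrices, J. Comput. Appl. Math. \textbf{226} (2009) 114--124.

\bibitem{YW} Y. Wang, The monotonicity of convergence rate for MGS methods,
Numer. Math. J. Chinese Univ. (English Ser.) \textbf{14} (2005), no.~4.

\end{thebibliography}

\end{document}
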